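# Gap-Free Streaming PCA Below Two Moments: Tight Trade-offs Between Samples and Matrix-Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Gu, Kumar, Tian and Yang [GKTY26] showed that a matrix second moment suffices for gap-free streaming PCA. Oja's algorithm then nearly attains the offline rate, for updates of any rank, with one matrix-vector product per sample. We prove that two is the smallest exponent for which this is possible.

Under a matrix $p$-th moment bound with $1<p<2$, and at constant noise level and accuracy, polylogarithmically many samples still suffice in dimension $d$. However, the optimal number of matrix-vector products is $\widetilde\Theta(d^{\min\{2/p-1,\,1/(p+1)\}})$ for symmetric updates and $\widetilde\Theta(d^{\min\{2/p-1,\,1/(2p+1)\}})$ for positive semidefinite updates. Rank-one updates incur no such cost. More generally, we determine every achievable pair of sample and product counts up to logarithmic factors, including the dependence on accuracy. The lower bound holds for all adaptive algorithms, even those that have unlimited memory and may revisit samples.

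## 1 Introduction

Suppose we observe independent copies $A_1,A_2,\ldots$ of a random symmetric $d\times d$ matrix with positive semidefinite (PSD) mean $\Sigma$, and want an approximate top eigenvector of $\Sigma$. Oja's algorithm [Oja82] maintains a unit vector and updates it by
$$w_t\propto w_{t-1}+\eta_tA_tw_{t-1}.$$
It touches each sample through a single matrix-vector product. This matters most for updates of high rank, such as stochastic Hessians, which are often available only through products.

Gu, Kumar, Tian and Yang [GKTY26] analyzed this iteration with no eigengap and no rank restriction. Their only assumption on the noise is $\|\mathbb E(A_t-\Sigma)^2\|\le V$, and their rate matches the offline optimum up to logarithms.

Offline, less is needed. Minsker's spectral truncation estimator [Min18, Section 3.4] works under a matrix $p$-th moment bound for any $p\in(1,2]$, and its sample size remains logarithmic in $d$. We therefore ask how far the assumption of [GKTY26] can be weakened.

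> *Can streaming PCA attain the offline rate below two moments, using few matrix-vector products?*

### 1.1 Our results

The answer is no, and we determine the cost. Assume $\|\mathbb E|A_t-\Sigma|^p\|\le\sigma^p$ with $\sigma\ge\lambda_1:=\|\Sigma\|$ (Model 1). The goal is a $(\gamma,\Delta)$-cPCA: a unit vector with squared mass at most $\Delta$ on eigenvalues below $(1-\gamma)\lambda_1$.

Set $s=1$ for symmetric updates and $s=2$ for PSD updates, and define
$$\beta=1+sp,\qquad n_0=\Big(\frac{\sigma}{\lambda_1\gamma\sqrt\Delta}\Big)^{\frac p{p-1}},\qquad R=\max\Big\{1,\frac d{n_0}\Big\},\qquad n(k)=n_0\Big(\frac R{k^\beta}\Big)^{\frac2p-1}.\tag{1}$$
Here $n_0$ is the offline sample complexity, up to logarithms.

For every $k\in[1,R^{1/\beta}]$, Theorem 1 gives a one-pass algorithm in $O(d)$ space that uses
$$\widetilde O(n(k))\text{ samples}\qquad\text{and}\qquad\widetilde O(k\,n(k))\text{ products}.$$
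Our main result, Theorem 2, is the converse. For $\gamma\le\frac14$ and $\Delta$ below a universal constant, every algorithm uses $\widetilde\Omega(n(k))$ samples and $\widetilde\Omega(k\,n(k))$ products for some such $k$. In particular, the optimal number of products is
$$\widetilde\Theta\Big(n_0\,R^{\min\{2/p-1,\;1/\beta\}}\Big).$$

At $p=2$ the factor involving $R$ disappears, and we recover the rate of [GKTY26]. For $p<2$ there are three consequences.

1. Every method making one product per sample needs $\widetilde\Omega(n_0R^{2/p-1})$ samples. This covers Oja's algorithm with any step sizes, momentum or clipping.
2. Keeping the offline sample size costs $\widetilde\Theta(R^{1/\beta})$ products per sample. This choice also minimizes the total number of products exactly when $p\le\sqrt2$ for symmetric updates, and when $p\le\frac{1+\sqrt5}2$ for PSD updates.
3. General updates are polynomially harder than rank-one updates, for which $\widetilde O(n_0)$ products suffice.

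| Work | Moment | Updates | Products |
|---|---|---|---|
| [GKTY26], Theorem 1 | $p=2$ | general | $\widetilde O(1)$ |
| [Min18], reading whole matrices | $p<2$ | general | $\widetilde O(d)$ |
| **This work**, Remark 1 | $p<2$ | rank one | $\widetilde O(1)$ |
| **This work**, Corollary 1 | $p<2$ | PSD | $\widetilde\Theta(d^{\min\{2/p-1,\,1/(2p+1)\}})$ |
| **This work**, Corollary 1 | $p<2$ | symmetric | $\widetilde\Theta(d^{\min\{2/p-1,\,1/(p+1)\}})$ |

*Table 1: Total matrix-vector products when $\sigma/\lambda_1$, $\gamma$ and $\Delta$ are constants.*

We work in exact arithmetic and do not optimize logarithmic factors. The directional condition $\sup_{\|w\|=1}\mathbb E\|(A_t-\Sigma)w\|^p\le\sigma^p$ agrees with ours at $p=2$ and is stronger below it. Our lower bound does not apply under that condition.

### 1.2 Our techniques

**Filtering.** The algorithm shrinks the eigenvalues of each sample to magnitude at most $\tau$ by solving a linear system. It then invokes [GKTY26]. Lowering $\tau$ reduces the variance but makes the system harder to solve.

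**Hiding the signal.** In the hard instance, the information about $\Sigma$ lies in the smallest nonzero eigenvalues of the noise $W$. We show that, for any $q$ in the span of $k$ adaptive queries, the response $Wq$ is dominated by much larger eigenvalues (Proposition 2). Responses from different samples are then nearly orthogonal, so the information they carry only adds up (Proposition 3).

**Inverse Wishart barriers.** The moment bound permits only about $k$ eigenvalues of the largest relevant size, and an algorithm might cancel them by combining many start vectors. The standard reduction from $k$ adaptive queries to about $k^2$ block Krylov vectors gives away too much to rule this out.

We instead insert an inverse Wishart block, whose law after adaptive queries can be computed exactly. Each query is a vector-valued polynomial in $W$ applied to random start vectors. The block forces this polynomial to be bounded on a complex disc (Lemma 6). The polynomial is therefore close to one of logarithmic degree, which cannot isolate the small eigenvalues.

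### 1.3 Related work

**Streaming PCA.** Near-optimal rates were obtained under an eigengap in [JJK+16, HNW21], for rank-one updates without a gap in [AL17], and without either restriction in [GKTY26]. All assume finite variance, and the lower bounds in [AL17, GKTY26] are statistical. Heavy-tailed matrix estimation [Min18], which builds on [Cat12], does not limit the number of products. We know of no earlier product lower bound for PCA under a matrix moment assumption with $p<2$.

**Matrix-vector lower bounds.** Conditioning a random matrix on adaptive queries is the method of [SER18] for Wigner matrices and [BHSW20] for Wishart matrices. See [BCW22, ZWZ+26] for applications to low-rank approximation. Lemma 4 is the analogue for queries to the inverse. Lemma 3 uses the rotation argument behind the block Krylov reduction of [CdDPL+24, BN23], without enlarging the set of queries.

**Outlying eigenvalues.** Our iteration count uses the classical analysis of [AL86]. That analysis is tight for solving one linear system [DEM26], and exponents of the form $1/(2p+1)$ arise for quadratics with bounded Schatten norm [LZX+23]. These results do not give our lower bound, because a PCA algorithm need not solve any linear system and can combine partial progress on many samples.

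## 2 Preliminaries

Section 2.1 fixes notation, Section 2.2 states the problem, and Section 2.3 collects the results we import.

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $|X|=(X^2)^{1/2}$ for symmetric $X$. The standard basis is $e_1,\dots,e_d$, and $\Pi$ projects onto $\{e_1,e_2\}^\perp$. The Wishart law $\mathcal W(h,\nu)$ is that of $GG^\top$ for a standard Gaussian $h\times\nu$ matrix $G$.

The exponent $p\in(1,2]$ is fixed, and constants $c,C$ may depend on it. Tildes hide powers of $\log(2dn_0)$. We use the notation (1) throughout and put $\varepsilon=\lambda_1\gamma\sqrt\Delta$.

**Lemma 1.** For symmetric $X,Y$, we have $|X+Y|^p\preceq2|X|^p+2\|Y\|^pI$.

*Proof.* Apply the operator monotone function $x^{p/2}$ to $(X+Y)^2\preceq2X^2+2\|Y\|^2I$. Then use its subadditivity on each eigenvalue of the right side. ∎

### 2.2 Main problem

We use the accuracy notion of [GKTY26].

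**Definition 1 (cPCA).** Let $\gamma,\Delta\in(0,1)$, and let $P$ project onto the eigenvectors of $\Sigma$ with eigenvalues below $(1-\gamma)\|\Sigma\|$. A unit vector $w$ is a *$(\gamma,\Delta)$-cPCA* of $\Sigma$ if $\|Pw\|^2\le\Delta$.

**Model 1.** Fix $d\ge2$, $\sigma\ge\lambda_1>0$ and $s\in\{1,2\}$. The matrices $A_t$ are i.i.d. and symmetric, with
$$\mathbb EA_t=\Sigma\succeq0,\qquad\|\Sigma\|=\lambda_1,\qquad\big\|\mathbb E|A_t-\Sigma|^p\big\|\le\sigma^p.$$
If $s=2$, then also $A_t\succeq0$ almost surely.

An algorithm knows all the parameters and may be randomized. It adaptively chooses pairs $(t,q)$, in any order, and receives the *product* $A_tq$. Sample and product counts are worst-case limits.

### 2.3 Imported results

The first result combines Lemmas 2 and 4 of [GKTY26], each with failure probability $\frac1{20}$.

**Proposition 1.** Run Oja's algorithm from a Gaussian start on $n$ i.i.d. symmetric matrices with mean $\Sigma'\succeq0$ and matrix variance at most $V$. Use a constant step $\eta\le1/\|\Sigma'\|$ with $Vn\eta^2\le\frac1{40}$, and let $0<\alpha<\|\Sigma'\|$. With probability at least $0.9$, the squared mass of the output on eigenvalues below $\|\Sigma'\|-\alpha$ is at most $C(de^{-\alpha\eta n}+Vn\eta^2)$.

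Parts (i)–(iii) below are standard; see [DS01] and [HMT11, Section 10 and Proposition A.3]. Part (iv) follows from [KL17, Corollary 2].

**Fact 1.** Let $G$ be a standard Gaussian $a\times b$ matrix, and let $x\ge1$.

(i) If $a\ge b$, then with probability at least $1-2e^{-x^2/2}$ all singular values of $G$ are within $\sqrt b+x$ of $\sqrt a$.

(ii) For fixed $M$, with probability at least $1-e^{-x^2/2}$ we have $\|MG\|\le\|M\|_F+(\sqrt b+x)\|M\|$.

(iii) If $a\ge b\ge2$, then with probability at least $1-e^{-(a-b+1)}$ we have $\sigma_{\min}(G)\ge(a-b+1)/(e^2\sqrt a)$.

(iv) Let $\widehat\Xi$ be the sample covariance of $a$ draws from $\mathcal N(0,\Xi)$, where $\|\Xi\|\le1$. Put $y=(\operatorname{Tr}\Xi+x)/a$. With probability at least $1-e^{-x}$, we have $\|\widehat\Xi-\Xi\|\le C(\sqrt y+y)$.

## 3 Filtered Oja's Algorithm

This section proves the upper bound. For a threshold $\tau>0$, let
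$$M_t=\begin{cases}I+A_t^2/\tau^2&s=1,\\ I+A_t/\tau&s=2,\end{cases}\qquad\qquad\phi(A_t)=A_tM_t^{-1}.$$
We solve systems in $M_t$ by the conjugate residual method. It minimizes the residual over the Krylov space, using $O(d)$ space and $O(1)$ products per iteration.

> **Algorithm 1: FilteredOja$(n,\tau,\xi,\eta)$**
>
> Draw a uniform unit vector $w$. For $t=1,\dots,n$:
>
> 1. Draw a uniform unit vector $z_t$. Run conjugate residuals on $M_tx=z_t$ from $x=0$ until the residual norm is at most $\xi$. The iterate is $\pi_t(M_t)z_t$ for a polynomial $\pi_t$.
> 2. In parallel, run the recurrence with the same scalar coefficients on $w$, obtaining $\pi_t(M_t)w$.
> 3. Set $w\gets w+\eta\,(A_t\pi_t(M_t)w+\lambda_1w)$ and normalize.
>
> Return $w$.

Choosing $\pi_t$ from the probe $z_t$ makes each update a linear map that does not depend on $w$.

**Lemma 2.** Under Model 1,
$$\|\mathbb E\phi(A_t)-\Sigma\|\le4\sigma^p\tau^{1-p},\qquad\|\mathbb E\phi(A_t)^2\|\le4\sigma^p\tau^{2-p}.$$
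For $\xi\le1$, Step 1 takes $O\big((1+(d\sigma^p/\tau^p)^{1/\beta})\log\frac2\xi\big)$ iterations in expectation.

*Proof.* Lemma 1 gives $\|\mathbb E|A_t|^p\|\le4\sigma^p$. On the spectrum of $A_t$ we have $|x-\phi(x)|\le|x|^p\tau^{1-p}$ and $\phi(x)^2\le|x|^p\tau^{2-p}$. This proves the two displayed bounds.

Let $X=\operatorname{Tr}|A_t/\tau|^p$ and $j=1+\lfloor X^{1/\beta}\rfloor$. If $j\ge d$, the method stops within $j$ iterations. Otherwise, let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $M_t$. Multiply $\prod_{i\le j}(1-x/\mu_i)$ by the Chebyshev residual polynomial for $[1,\mu_{j+1}]$. This achieves residual $\xi$ in degree $j+O(\sqrt{\mu_{j+1}}\log\frac2\xi)$. Moreover,
$$\sqrt{\mu_{j+1}}\le1+(X/j)^{1/(sp)}\le1+X^{1/\beta}.$$
Conclude by Jensen's inequality and $\mathbb EX\le4d\sigma^p/\tau^p$. ∎

**Theorem 1.** Under Model 1, for each $k\in[1,R^{1/\beta}]$, there is a one-pass algorithm in $O(d)$ space that returns a $(\gamma,\Delta)$-cPCA with probability at least $\frac23$. It uses $\widetilde O(n(k))$ samples and $\widetilde O(k\,n(k))$ products.

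*Proof.* For successively large constants $C_1,C_2,C_3$, put $L=\log(C_2d/\Delta)$ and run Algorithm 1 with
$$\tau^p=\frac{C_1\sigma^pn_0R}{k^\beta},\qquad n=\lceil C_3\,n(k)L^2\rceil,\qquad\eta=\frac{4L}{\gamma\lambda_1n},\qquad\xi=\frac{\mu\varepsilon}{32\tau},\quad\text{where }\mu=\frac1{100nd^2}.$$

Call $z_t$ *good* if all its coordinates in an eigenbasis of $A_t$ have magnitude at least $\mu$. Each coordinate fails with probability at most $\mu\sqrt d$, so all probes are good with probability at least $0.99$. A good probe gives $\|I-M_t\pi_t(M_t)\|\le\xi/\mu$. Since $\|\phi(A_t)\|\le\tau$, it follows that
$$\|A_t\pi_t(M_t)-\phi(A_t)\|\le\varepsilon/32.$$

Let $\widetilde A_t=A_t\pi_t(M_t)$ for a good probe, and $\widetilde A_t=\phi(A_t)$ otherwise. These matrices are i.i.d. By Lemma 2 and $\tau^p\ge C_1\sigma^pn_0$,
$$\|\mathbb E\widetilde A_t-\Sigma\|\le\varepsilon/16,\qquad\|\mathbb E\widetilde A_t^2\|=O(\varepsilon^2n(k)).$$

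Apply Proposition 1 to $\widetilde A_t+\lambda_1I$ with $\alpha=\gamma\lambda_1/4$. The mean is PSD with norm in $[\lambda_1,3\lambda_1]$. The step condition holds because $n(k)\ge1/\gamma$, and $Vn\eta^2=O(\Delta/C_3)$. So with probability at least $0.9$, the output has squared mass at most $\Delta/4$ on eigenvalues of $\mathbb E\widetilde A_t$ below $(1-\frac\gamma2)\lambda_1$.

Let $\widehat P$ project onto the remaining eigenvectors of $\mathbb E\widetilde A_t$. The Davis–Kahan theorem [Bha97, Theorem VII.3.1] gives
$$\|P\widehat P\|\le\frac{\varepsilon/16}{\gamma\lambda_1/2}=\frac{\sqrt\Delta}8.$$
Hence $\|Pw\|\le\sqrt\Delta$.

Finally, $d\le n_0R$, so Lemma 2 bounds the expected number of products by $\widetilde O(kn)$. Stopping at $100$ times this bound adds at most $0.01$ to the failure probability. ∎

**Remark 1.** For rank-one updates, $M_t$ has at most two distinct eigenvalues, so Step 1 takes at most two iterations. Choosing $k=R^{1/\beta}$ then uses only $\widetilde O(n_0)$ products.

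## 4 Inverse Wishart Barriers

We now build the block that resists $k$ adaptive queries. We begin by putting algorithms in a normal form.

**Definition 2 (Gram process).** A *Gram process* on matrices $(J_t)$ has a list of start vectors. At step $i$ it picks an index $t_i$ and a vector $v_i$, and obtains the response $J_{t_i}v_i$. The vector $v_i$ is a linear combination of the start vectors and earlier responses. The index and the coefficients depend only on the Gram matrix of those vectors and on an independent seed.

**Lemma 3.** Let $(J_t)$ be random symmetric matrices and $f_1,\dots,f_\ell$ random orthonormal vectors, where $\ell\ge0$. Given these, let $O$ be uniform among orthogonal matrices with $Of_j=e_j$ for $j\le\ell$. Suppose an algorithm makes $N$ queries $(t_i,q_i)$ to the matrices $OJ_tO^\top$.

Then there is a Gram process on $(J_t)$, started from $f_1,\dots,f_\ell$ and $N$ independent standard Gaussian vectors, such that $((J_t),(t_i,v_i)_i)$ has the law of $((J_t),(t_i,O^\top q_i)_i)$.

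The proof is in Appendix A. The next lemma shows that each answer from an inverse Wishart matrix adds an almost uniformly random direction.

**Lemma 4.** Let $S\sim\mathcal W(h,\nu)$ with $\nu\ge h$. Suppose an algorithm makes fewer than $h$ linearly independent queries to $S^{-1}$, and let $\mathcal Y_i$ be the span of the first $i$ answers.

Given the past, the line $\mathcal Y_i\cap\mathcal Y_{i-1}^\perp$ is distributed as the span of $\chi u+g$. Here $u\in\mathcal Y_{i-1}^\perp$ is a unit vector determined by the past, $g$ is standard Gaussian in $(\mathcal Y_{i-1}+\mathbb Ru)^\perp$, and $\chi^2$ is an independent chi-squared variable with $\nu-h+2i$ degrees of freedom.

*Proof.* Fix the seed. By invariance, take the first query to be $q=e_1$. Let $S_0$ be the lower right block of $S$ of size $h-1$, and write
$$S=\alpha e_1e_1^\top+JS_0J^\top,\qquad J=\begin{pmatrix}x^\top\\ I\end{pmatrix}.$$
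By the partition theorem for Wishart matrices [Mui82, Theorem 3.2.10], $\alpha$ is independent of $(x,S_0)$, we have $S_0\sim\mathcal W(h-1,\nu)$, and $x\mid S_0\sim\mathcal N(0,S_0^{-1})$. The answer to the query is $y=\alpha^{-1}(1,-x)$.

The density of $(x,S_0)$ is proportional to
$$\det(S_0)^{(\nu-h+1)/2}\exp\big(-\tfrac12\operatorname{Tr}[S_0(I+xx^\top)]\big).$$
So $x$ has density proportional to $(1+\|x\|^2)^{-(\nu+1)/2}$. This is the law of $g/\chi$ with $\nu-h+2$ degrees of freedom, which proves the case $i=1$.

Given $y$, the matrix $S_0$ is Wishart with $\nu+1$ degrees of freedom and covariance $(J^\top J)^{-1}$. Hence $S'=JS_0J^\top$ has law $\mathcal W(h-1,\nu+1)$ as an operator on $y^\perp$.

Since $\langle q,y\rangle>0$, any later query $q'$ can be made orthogonal to $y$ by subtracting a multiple of $q$. Then
$$S^{-1}q'=S'^+q'-\frac{\langle q,S'^+q'\rangle}{\langle q,y\rangle}\,y.$$
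Later queries are thus equivalent to queries to the inverse of $S'$ on $y^\perp$. Induct with $(h-1,\nu+1)$. ∎

Fix a large integer constant $C_0$. For $k\ge2$, let $h=C_0k^2$, $S\sim\mathcal W(h,h+2k)$ and $H=9hS^{-1}$. The *barrier* is
$$K_k=56\begin{pmatrix}0&H^{1/2}\\ H^{1/2}&0\end{pmatrix}\quad\text{if }s=1,\qquad\qquad K_k=56H\quad\text{if }s=2.$$

**Lemma 5.** With probability at least $1-Ce^{-k}$, we have $|K_k|\succeq56I$ and $\operatorname{Tr}|K_k|^p\le Ck^\beta\log k$.

*Proof.* Fact 1(i) gives $\|S\|\le9h$, so $H\succeq I$.

For $0\le j\le h-2$, apply Fact 1(iii) to the Gaussian factor of a principal submatrix of $S$ of size $h-j$. By interlacing, the $(j+1)$-th smallest eigenvalue of $S$ is at least $c(k+j+1)^2/h$. The failure probabilities sum to at most $e^{-2k}$. Since $sp\ge1$,
$$\operatorname{Tr}|K_k|^p\le C\sum_{j=1}^h\Big(\frac h{k+j}\Big)^{sp}\le Ch^{sp}k^{1-sp}\log k\le Ck^\beta\log k.\qquad∎$$

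The barrier prevents a Gram process from cancelling any combination of its start vectors, even after a small complex shift.

**Lemma 6.** Let $Z$ be standard Gaussian with $b=k+2$ columns, independent of $K_k$. Run a Gram process on $K_k$ for $k$ steps, started from the columns of $Z$. With probability at least $1-Cke^{-k}$,
$$\|Za+(K_k-\zeta I)v\|\ge\|a\|$$
for all $a\in\mathbb C^b$, all $v\in\operatorname{span}_{\mathbb C}(v_1,\dots,v_k)$, and all complex $\zeta$ with $|\zeta|\le4$.

*Proof.* Let $Z_1$ consist of the first $h$ rows of $Z$, and let $\mathcal Z$ be its range. We construct a subspace $\mathcal Y\subset\mathbb R^h$ that contains the first $h$ coordinates of every response and is nearly orthogonal to $\mathcal Z$. Redundant queries to $S^{-1}$ may be replaced by arbitrary linearly independent ones.

*Case $s=2$.* Condition on $Z$. The process is an algorithm making $k$ queries to $S^{-1}$. Let $\mathcal Y$ be the span of the answers.

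*Case $s=1$.* Let $Z_2$ be the last $h$ rows of $Z$, and put $X=S^{1/2}Z_2$. Write vectors as $(x,S^{-1/2}x')$. For the start vectors, $x'$ is a column of $X$. Up to a scalar, $K_k$ acts by
$$(x,S^{-1/2}x')\mapsto(S^{-1}x',S^{-1/2}x).$$
All inner products are determined by the triples $(x,x',S^{-1}x')$. Given $Z_1$, $X$ and $S^{-1}X$, we can therefore simulate the process with one query to $S^{-1}$ per step. Let $\mathcal Y$ be spanned by the answers and the columns of $S^{-1}X$.

Given $X$, the density of $S$ is proportional to the $\mathcal W(h,h+2k-b)$ density times $\exp(-\frac12\operatorname{Tr}X^\top S^{-1}X)$. The last factor is constant once $S^{-1}X$ is also given. So $S$ then has the law of a $\mathcal W(h,h+2k-b)$ matrix after $b$ queries, and Lemma 4 applies to all later queries. The initial subspace $\operatorname{range}(S^{-1}X)$ is independent of $Z_1$.

*The angle.* In both cases, orthonormalize the generators of $\mathcal Y$ in order. There are at most $3k$ of them.

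For a direction governed by Lemma 4, with probability $1-Ce^{-k}$ we have $\chi^2\le Ck$, $\|P_{\mathcal Z}g\|^2\le Ck$ and $\|g\|^2\ge h/2$. Its squared projection onto $\mathcal Z$ is then at most $Ck/h$. Fact 1(i) and (ii) give the same bound for a direction independent of $Z_1$. Thus, for $C_0$ large,
$$\|P_{\mathcal Z}P_{\mathcal Y}\|^2\le Ck^2/h\le\tfrac14.$$

*The shift.* We may also assume $\sigma_{\min}(Z_1)\ge\sqrt h/2$, $\|Z\|\le2\sqrt h$ and $|K_k|\succeq56I$. Put $y=K_kv$. The first $h$ coordinates give $\|Za+y\|\ge\frac13\sqrt h\|a\|$. Hence $\|y\|\le7\|Za+y\|$, and
$$\|\zeta v\|\le\tfrac4{56}\|y\|\le\tfrac12\|Za+y\|.$$
So $\|Za+y-\zeta v\|\ge\frac16\sqrt h\|a\|\ge\|a\|$. ∎

## 5 PCA Lower Bound

Section 5.1 constructs the noise and analyzes one sample. Section 5.2 combines the samples, and Section 5.3 proves the main theorem. In the first two subsections, $d$ exceeds a sufficiently large constant.

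### 5.1 The noise distribution

Fix an integer $1\le r\le d/100$, and put $\rho=r/d$ and $m=2\lceil10\log d\rceil$. Let $\mathcal K$ be the set, possibly empty, of powers of two $k\ge m$ with $m^8k^\beta\le r$. For $k\in\mathcal K$, let
$$L_k=\Big(\frac r{m^3k^\beta}\Big)^{1/p}\ge4m^2.$$
Let $\mathcal I_k=[-L_k,L_k]$ if $s=1$, and $\mathcal I_k=[0,L_k]$ if $s=2$. Let $x_{k,1},\dots,x_{k,m}$ be the zeros of the degree-$m$ Chebyshev polynomial of $\mathcal I_k$. Since $m$ is even, $|x_{k,i}|\ge L_k/(4m^2)\ge1$.

Using independent barriers, define
$$T=I_r\oplus\bigoplus_{k\in\mathcal K}\Big(L_kK_k\oplus\bigoplus_{i=1}^mx_{k,i}I_{\lceil k^\beta\rceil}\Big).$$
Let $\mathcal G$ be the event that every barrier satisfies Lemma 5, so that $\Pr(\mathcal G)\ge0.9$. On $\mathcal G$, each of the at most $m$ scales contributes $O(r/m^2)$ to $\operatorname{Tr}|T|^p$. Therefore
$$|T|\succeq I,\qquad\operatorname{Tr}|T|^p\le2r.\tag{2}$$
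In particular, $T$ has size at most $2r$.

We plant the signal in the block $I_r$. Let $g_1,g_2$ be standard Gaussian vectors of the same dimension as $T$, independent of $T$. They agree on the first $r$ coordinates and are independent elsewhere.

Let $F=[g_1,g_2]/\sqrt d$ if this matrix has Frobenius norm at most one, and let $F=0$ otherwise. Complete it to an orthonormal pair in $\mathbb R^d$:
$$[f_1,f_2]=\begin{pmatrix}F\\ (I_2-F^\top F)^{1/2}\\ 0\end{pmatrix}.$$
Draw $O$ uniformly among orthogonal matrices with $Of_1=e_1$ and $Of_2=e_2$, and set
$$W=\mathbf 1_{\mathcal G}\;O(T\oplus0)O^\top.$$
The law of $W$ is invariant under conjugation by orthogonal maps fixing $e_1$ and $e_2$. If $s=2$, then $W\succeq0$.

**Lemma 7.** The plane $\operatorname{span}(e_1,e_2)$ is invariant under $\mathbb EW$, and
$$\|\mathbb E|W|^p\|\le4\rho,\qquad\|\mathbb EW\|\le4\rho,\qquad(\mathbb EW)_{12}\ge\rho/2.$$

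*Proof.* By invariance, both expectations consist of a block on the plane and a scalar on its complement. For $\mathbb E|W|^p$, (2) bounds the trace of the block by $4\rho$ and the scalar by $2r/(d-2)$. This gives the first bound. The second follows from $\pm W\preceq|W|^p$.

For the third, let $\mathcal E$ be the event $\|g_1\|^2+\|g_2\|^2\le d$. It fails with probability at most $4\rho$. Let $g$ be the shared part of $g_1$ and $g_2$. Changing the sign of the rest of $g_2$ shows that only $I_r$ contributes to $(\mathbb EW)_{12}$. By Cauchy–Schwarz and $\mathbb E\|g\|^4\le3r^2$,
$$(\mathbb EW)_{12}=\frac{\Pr(\mathcal G)}d\,\mathbb E\big[\|g\|^2\mathbf 1_{\mathcal E}\big]\ge0.9\rho\big(1-\sqrt{12\rho}\big)\ge\frac\rho2.\qquad∎$$

The key estimate says that responses cannot concentrate on small eigenvalues. For a large constant $C$, define
$$\omega(j)=\min\{1,(j^\beta/r)^{2/p-1}\}\quad(j\ge1),\qquad\omega(0)=0,\qquad\Lambda=Cm^{17}.$$

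**Proposition 2.** For any algorithm querying $W$, the following holds with probability at least $1-d^{-3}$. For every $j\ge1$ and every $q$ in the span of the first $j$ queries,
$$q^\top|W|^pq\le\Lambda\,\omega(j)\,\|Wq\|^2.$$

*Proof.* The claim is trivial outside $\mathcal G$. We may therefore run the algorithm on $O(T\oplus0)O^\top$ and bound the probability that $\mathcal G$ holds while the claim fails. Fix $k\in\mathcal K$, write $L=L_k$ and $x_i=x_{k,i}$, and consider the first $k$ queries.

**Reduction to the barrier.** Apply Lemma 3 and discard the coordinates of the zero block. This gives a Gram process on $T$, started from the columns of $Z=[g_1,g_2,z_1,\dots,z_k]$, where the $z_i$ are independent standard Gaussians. Indeed, the discarded coordinates of the $z_i$ can be put in the seed. Those of $f_1,f_2$ are functions of the Gram matrix of $g_1,g_2$, and those of the responses vanish.

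Restricting further to the block $LK_k$ again gives a Gram process, with the other blocks of $T$ and the other rows of $Z$ in the seed. On this block $Z$ is standard Gaussian, so Lemma 6 applies.

**Polynomials.** For a vector polynomial $\varphi(x)=\sum_jx^j\varphi_j$ with $\varphi_j\in\mathbb C^{k+2}$, write $[\varphi]=\sum_jT^jZ\varphi_j$. The coefficients chosen by the process define polynomials with $v_i=[\varphi^{(i)}]$, of the form
$$\varphi^{(i)}(x)=a_i+x\sum_{j<i}c_{ij}\varphi^{(j)}(x).$$
Let $\mathcal Q$ be their complex span. Writing $x=(x-\zeta)+\zeta$ and inducting on $i$ shows that every $\varphi\in\mathcal Q$ and $\zeta\in\mathbb C$ satisfy
$$\varphi(x)=\varphi(\zeta)+(x-\zeta)\psi(x)\qquad\text{for some }\psi\in\mathcal Q.$$

Now let $v=[\varphi]$ be in the span of the queries. Then $v=Z\varphi(\zeta)+(T-\zeta I)[\psi]$. The part of $v$ in the block $LK_k$ has norm at most $\|Tv\|/L$, so Lemma 6 gives
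$$\|\varphi(\zeta)\|\le\|Tv\|/L\qquad\text{for }|\zeta|\le4L.\tag{3}$$
By Fact 1(i), the rows of $Z$ in the block with eigenvalue $x_i$ have smallest singular value at least $k^{\beta/2}/2$. Hence
$$\|\varphi(x_i)\|\le\frac{8m^2\|Tv\|}{Lk^{\beta/2}}.\tag{4}$$

**Interpolation.** Let $\ell_i$ be the Lagrange polynomials for the nodes $x_i$. Their Chebyshev expansions give $|\ell_i|\le2$ on $\mathcal I_k$. Put $\Omega(x)=\prod_i(x-x_i)$. For $x\in\mathcal I_k$, Hermite's formula gives
$$\varphi(x)-\sum_i\ell_i(x)\varphi(x_i)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=4L}\frac{\Omega(x)\,\varphi(\zeta)}{\Omega(\zeta)(\zeta-x)}\,d\zeta.$$
By (3), this remainder has norm at most $2(2/3)^m\|Tv\|/L$.

Let $M=|T|^{p/2}\mathbf 1(|T|\le L)$. We have $\|M\|_F^2\le2r$ and $k\|M\|^2\le r$. Apply Fact 1(ii) separately to $g_1$ and to the other columns of $Z$. This gives $\|MZ\|\le C\sqrt r$, and hence $\|MZ\|_F\le Cd$.

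An eigenvector $u$ of $T$ with eigenvalue $x$ satisfies $u^\top v=u^\top Z\varphi(x)$. Therefore
$$\|Mv\|\le2\|MZ\|\sum_i\|\varphi(x_i)\|+2\Big(\frac23\Big)^m\|MZ\|_F\frac{\|Tv\|}L\le Cm^{9/2}L^{p/2-1}\|Tv\|,$$
where we used (4) and $r=m^3k^\beta L^p$. Eigenvalues with $|x|>L$ satisfy $|x|^p\le L^{p-2}x^2$. Together,
$$v^\top|T|^pv\le Cm^9L_k^{p-2}\|Tv\|^2.\tag{5}$$
The failure probabilities over all $k\in\mathcal K$ sum to at most $\sum_{k\ge m}Cke^{-k}\le d^{-3}$.

**Choosing the scale.** Given $j$, let $k$ be the smallest power of two that is at least $\max\{j,m\}$. Then $k\le2mj$. If $k\in\mathcal K$, then $L_k^{p-2}\le Cm^8\omega(j)$ because $\beta\le5$, and (5) proves the claim. Otherwise $\omega(j)\ge cm^{-13}$, and the claim follows from $|W|^p\preceq W^2$. ∎

### 5.2 Combining samples

An algorithm could try to cancel the response from one sample against responses from others. The next lemma rules this out, uniformly over the allocation of queries. Its proof is in Appendix A.

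**Lemma 8.** Let $1/d\le\delta\le1$. For $t=0,\dots,n$, let $(D_{t,j})_j$ be independent families of symmetric matrices of norm at most one. Assume the law of each family is invariant under conjugation by orthogonal maps fixing $e_1,e_2$. Let $\mathcal B$ be a set of at most $e^{\delta d}$ vectors $(k_t)$, each satisfying $\sum_t\|D_{t,k_t}\|_F^2\le\delta d$ almost surely.

With probability at least $0.99$, for all $(k_t)\in\mathcal B$ and all vectors $\xi_t$,
$$\Big|\sum_{t\ne t'}\langle\Pi D_{t,k_t}\xi_t,\;\Pi D_{t',k_{t'}}\xi_{t'}\rangle\Big|\le C\sqrt\delta\sum_t\|\xi_t\|^2.$$

From now on, $\delta=c/(\Lambda^2\log d)$ for a small constant $c$. An *allocation* is an integer vector $(k_1,\dots,k_n)$ with $0\le k_t\le k_{\max}$ and $\sum_tk_t\le N$.

**Proposition 3.** Let $A_t=aI+a'e_1e_1^\top+\tau W_t$, where $a,a',\tau$ are fixed scalars and the $W_t$ are independent copies of $W$. Suppose that $n\le N$, that $N+1\le\delta d/2$, and that every allocation satisfies
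$$\sum_t\omega(k_t)\le\frac\delta{4\rho}.\tag{6}$$
Consider a Gram process on $(A_t)$, started from independent standard Gaussians $z_1,\dots,z_{N+1}$, whose query counts always form an allocation. With probability at least $0.9$, every $w$ in the span of its start vectors and responses satisfies $|w_2|\le\|\Pi w\|$.

*Proof.* Let $D_0$ project onto the span of the $z_i$. For $t\ge1$, let $D_{t,j}$ vanish on $\ker W_t$, and on the range of $W_t$ let
$$D_{t,j}=\min\{1,\;\omega(j)|W_t|^{2-p}\}^{1/2}.$$
By (2), $D_{t,j}^2\preceq\omega(j)|W_t|^p$, so $\|D_{t,j}\|_F^2\le2r\omega(j)$. There are at most $4^N\le e^{\delta d}$ allocations. By (6), Lemma 8 applies, with $D_0$ as the only member of family $0$.

Let $k_t$ be the realized number of queries to sample $t$, and write $D_t=D_{t,k_t}$. By induction on the steps, each $w$ in the statement has the form
$$w=\alpha e_1+y_0+\sum_{t\ge1}y_t.$$
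Here $y_0\in\operatorname{range}(D_0)$, and $y_t=W_tq_t$ for some $q_t$ in the span of the queries to sample $t$.

For each $t$, the process is an algorithm querying $W_t$, with the other samples and the $z_i$ as its seed. Proposition 2 thus holds for all $t$ with probability at least $1-d^{-2}$. It lets us write $y_t=D_t\xi_t$, where for $k_t\ge1$,
$$\|\xi_t\|^2\le\|y_t\|^2+\frac{q_t^\top|W_t|^pq_t}{\omega(k_t)}\le2\Lambda\|y_t\|^2.$$
Take $\xi_0=y_0$, and take $\xi_t=0$ when $k_t=0$.

Next we bound the components in the plane. By Fact 1(ii) and (2), with probability at least $0.99$ we have $e_i^\top|W_t|^pe_i\le C\rho\log d$ for all $t$ and $i=1,2$. Also $\mathbb E\|D_0e_i\|^2=(N+1)/d$. So (6) and Markov's inequality give, with probability at least $0.98$,
$$\sum_{t\ge0}\|(I-\Pi)D_t\|_F^2\le C\delta\log d.$$

Put $Y^2=\sum_{t\ge0}\|y_t\|^2$. Cauchy–Schwarz, Lemma 8 and the choice of $\delta$ now give
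$$\sum_t\|(I-\Pi)y_t\|\le\frac Y2,\qquad\Big|\sum_{t\ne t'}\langle\Pi y_t,\Pi y_{t'}\rangle\Big|\le\frac{Y^2}4.$$
The first inequality gives $|w_2|\le Y/2$. The two together give $\|\Pi w\|^2\ge Y^2-Y^2/4-Y^2/4$. ∎

### 5.3 The trade-off

**Theorem 2.** Let $\gamma\le\frac14$ and $\Delta\le10^{-6}$. Suppose an algorithm returns a $(\gamma,\Delta)$-cPCA with probability at least $\frac23$ on every instance of Model 1. Suppose it uses at most $n$ samples, at most $N$ products, and at most $k_{\max}$ products with any one sample. Then some $k$ with $1\le k\le\min\{k_{\max},R^{1/\beta}\}$ satisfies
$$n\ge\frac{c\,n(k)}{\log^{36}d},\qquad N\ge\frac{c\,k\,n(k)}{\log^{36}d}.$$

Taking $k_{\max}=N$ removes the restriction on individual samples.

*Proof.* Relabel the samples in order of first use. Decreasing $n$ or $N$ if necessary, assume $n\le N\le nk_{\max}$. Rescale so that $\gamma\lambda_1=1$, which makes $\lambda_1\ge4$. Put
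$$\theta=20\sqrt\Delta\le0.02,\qquad\rho_0=(16\theta/\sigma)^{p/(p-1)}.$$
Then $\rho_0=\Theta(1/n_0)$, $\rho_0\le0.0064$, and $16\theta^p\rho_0^{1-p}\le\sigma^p$.

**The statistical bound.** We first use the usual two-point argument for heavy tails (cf. [DLLO16]). Let
$$v_\pm=\sqrt{1-16\Delta}\,e_1\pm4\sqrt\Delta\,e_2,\qquad\Sigma_\pm=(\lambda_1-2)I+2v_\pm v_\pm^\top,\qquad B=\Sigma_+-\theta I.$$
No vector is a cPCA of both $\Sigma_+$ and $\Sigma_-$. Also $B\succeq0$ and $0\preceq\Sigma_\pm-B\preceq2\theta I$.

Let a sample equal $B+(\Sigma_\pm-B)/\rho_0$ with probability $\rho_0$, and $B$ otherwise. It is PSD, has mean $\Sigma_\pm$, and has centered $p$-th moment at most $8\theta^p\rho_0^{1-p}\le\sigma^p$. The two laws of $n$ samples have total variation distance at most $n\rho_0$. Hence
$$N\ge n\ge\frac1{3\rho_0}\ge cn_0.\tag{7}$$

**Easy cases.** If $R=O(1)$, then (7) proves the theorem with $k=1$. So assume that $d\ge n_0$ and that $d$ is large.

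Suppose $N+1>\delta d/2$, and take $k=\min\{k_{\max},R^{1/\beta}\}$. Since $k\,n(k)\le n_0R=d$, the bound on $N$ holds. The bound on $n$ follows from $n\ge N/k$ if $k=k_{\max}$, and from (7) otherwise. We may therefore assume $N+1\le\delta d/2$.

**The hard instance.** Take $r=\lceil\rho_0d\rceil=\Theta(R)$ in Section 5.1, so that $\rho_0\le\rho\le0.01$ and $\rho=\Theta(1/n_0)$. Define
$$A_t=aI+2e_1e_1^\top+\frac\theta\rho W_t,$$
choosing $a$ so that the largest eigenvalue of $\Sigma=\mathbb EA_t$ is $\lambda_1$.

By Lemma 7, the mean of the last term has norm at most $4\theta\le0.08$. Hence $\lambda_1-a\in[1.92,2.08]$ and $\Sigma\succeq0$. When $s=2$, also $A_t\succeq0$. Lemmas 1 and 7 give
$$\|\mathbb E|A_t-\Sigma|^p\|\le(\theta/\rho)^p\big(8\rho+2(4\rho)^p\big)\le16\theta^p\rho^{1-p}\le\sigma^p.$$
So $(UA_tU^\top)_t$ is an instance of Model 1 for every fixed orthogonal $U$.

**What a solution must satisfy.** All eigenvalues of $\Sigma$ other than $\lambda_1$ are at most $a+0.08<\lambda_1-1$. The top unit eigenvector $v$ lies in $\operatorname{span}(e_1,e_2)$, and
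$$\frac{v_2}{v_1}=\frac{\Sigma_{12}}{\lambda_1-\Sigma_{22}}\in\Big[\frac{\theta/2}{2.16},\,\frac{4\theta}{1.84}\Big].$$
Thus $|v_2|\ge4\sqrt\Delta$. Any cPCA has the form $w=\alpha v+w'$ with $|\alpha|\ge0.99$ and $\|w'\|\le\sqrt\Delta$. It therefore satisfies
$$|w_2|>\sqrt\Delta\ge\|\Pi w\|.\tag{8}$$

**Conclusion.** Draw $U$ from Haar measure. Apply Lemma 3 with $\ell=0$, treating the output as one more query whose answer is unused. We obtain a Gram process on $(A_t)$ whose output satisfies (8) with probability at least $\frac23$. By Proposition 3, some allocation violates (6), so
$$\sum_t\omega(k_t)\ge c\,\delta n_0.$$

Group the indices with $k_t\ge1$ by the largest power of two $k\le\min\{k_t,R^{1/\beta}\}$. There are $O(\log d)$ groups, and in group $k$ we have $\omega(k_t)\le Cn_0/n(k)$. Some group thus contains at least $c\delta\,n(k)/\log d$ indices, each with $k_t\ge k$. Since $\delta=\Theta(\log^{-35}d)$, both bounds follow. ∎

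**Corollary 1.** In the parameter range of Theorem 2, the optimal number of products is
$$\widetilde\Theta\big(n_0R^{\min\{2/p-1,\;1/(1+sp)\}}\big).$$

*Proof.* The function $k\,n(k)$ is a multiple of a power of $k$, so its minimum on $[1,R^{1/\beta}]$ occurs at an endpoint. The endpoint values are $n_0R^{2/p-1}$ and $n_0R^{1/\beta}$. Apply Theorems 1 and 2. ∎

The two exponents agree when $p^2=2$ for $s=1$, and when $p^2=p+1$ for $s=2$. These are the thresholds stated in Section 1.1.

## A Deferred Proofs from Sections 4 and 5

*Proof of Lemma 3.* Condition on $(J_t)$ and the $f_j$, and reveal $O$ gradually. We maintain a subspace $\mathcal U$ spanned by start vectors and responses, together with the images of these spanning vectors under $O$. Initially $\mathcal U=\operatorname{span}(f_1,\dots,f_\ell)$. Given everything revealed, $O$ restricts to a uniformly random isometry from $\mathcal U^\perp$ to $(O\mathcal U)^\perp$.

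When the algorithm asks $q_i$, the preimage of its component in $O\mathcal U$ is a known combination of the spanning vectors. If the remaining component is nonzero, its preimage has known length and a uniformly random direction in $\mathcal U^\perp$. Generate that direction by projecting the $i$-th Gaussian start vector onto $\mathcal U^\perp$, and add that start vector to $\mathcal U$. This determines $v_i=O^\top q_i$.

Next, split $J_{t_i}v_i$ into its components in $\mathcal U$ and $\mathcal U^\perp$. The image of the first is known. The image of the second has known length and a uniformly random direction in $(O\mathcal U)^\perp$, which we generate from the seed. Return the sum to the algorithm, and add the response to $\mathcal U$.

Both steps preserve the stated conditional law of $O$. All coefficients and lengths used are determined by the Gram matrix and the seed, so this is a Gram process. ∎

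*Proof of Lemma 8.* We compare Haar and Gaussian matrices, as in [Tro12]. Put $d'=d-2$ and view $X_{t,j}=\Pi D_{t,j}$ as a $d'\times d$ matrix. By invariance, we may condition on the families and rotate them by independent Haar matrices $U_t\in O(d')$. It then suffices to bound, uniformly over $\mathcal B$, the norm of the block matrix with zero diagonal and off-diagonal blocks
$$X_{t,k_t}^\top U_t^\top U_{t'}X_{t',k_{t'}}.\tag{9}$$

Let the $G_t$ be independent $d'\times d'$ matrices with i.i.d. $\mathcal N(0,1/d')$ entries. Realize $U_t$ through the polar decomposition $G_t=U_t(G_t^\top G_t)^{1/2}$. The two factors are independent, and $\mathbb E(G_t^\top G_t)^{1/2}=c_0I$ by invariance. A uniformly chosen singular value of $G_t$ has second moment $1$ and fourth moment at most $3$. Hölder's inequality gives $c_0^2\ge\frac13$.

For $t\ne t'$, we have $\mathbb E[G_t^\top G_{t'}\mid(U_i)_i]=c_0^2U_t^\top U_{t'}$. By Jensen's inequality, the expected maximum norm in (9) is at most three times the corresponding quantity with $G_t$ in place of $U_t$.

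Fix $(k_t)\in\mathcal B$, and put
$$\Gamma=[G_tX_{t,k_t}]_t,\qquad\Xi=\bigoplus_tX_{t,k_t}^\top X_{t,k_t}.$$
Then $\Gamma^\top\Gamma$ is the sample covariance of $d'$ draws from $\mathcal N(0,\Xi)$, with $\|\Xi\|\le1$ and $\operatorname{Tr}\Xi\le\delta d$. Its off-diagonal block part has norm at most $2\|\Gamma^\top\Gamma-\Xi\|$.

Apply Fact 1(iv) with $x=\delta d+x'$, take a union bound over $\mathcal B$, and integrate over $x'\ge0$. The expected maximum is at most $C\sqrt\delta$. Markov's inequality completes the proof. ∎
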